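\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\title{\LARGE\bf A Short Convergence Proof for the Quantized Distributed
Subgradient Method with Malicious Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Emiola and Enyioha on distributed
optimization with quantized messages and malicious agents. The theorem states
that a projected subgradient method reaches an explicit neighborhood of the
optimal solution. We prove it in a few lines by showing that, under its
hypotheses, the neighborhood contains the entire feasible set. The proof needs
no recursion and no estimate of the quantization or projection errors. It also
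removes three hypotheses, reduces the radius, and applies to each
non-adversarial agent from the first iteration onward. A numerical example
shows the role of the projection and of the subgradient bound.
\end{abstract}

\section{Introduction}
In distributed optimization, $n$ agents connected by a network cooperate to
solve
\begin{equation}\label{eq:problem}
\min_{x\in\X} f(x)=\sum_{i=1}^n f_i(x),
\end{equation}
where the cost $f_i$ is private to agent $i$ and $\X$ is a common feasible set.
A standard approach alternates averaging among neighbors with local subgradient
steps \cite{NO}. Doan, Maguluri and Romberg \cite{DMR} analyzed a projected
version with quantized messages, and Emiola, Njilla and Enyioha \cite{ENE}
studied agents that corrupt their estimates with an attack vector.

Emiola and Enyioha \cite{EE} combined the two effects. Their main theorem
bounds the eventual distance to the optimal solution in terms of the quantizer
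resolution, the subgradient bound and the attack. Their argument, which extends
that of \cite{ENE}, expands a squared error into eight terms, estimates the
cross terms, imports a projection error bound from \cite{DMR}, and iterates the
resulting inequality. We are not aware of a proof by a different route.

Our starting point is the known fact that a strongly convex function can have
small gradients only near its minimizer. It appears in Rakhlin, Shamir and
Sridharan \cite[Lemma~2]{RSS} and, with the constant needed here but for an
unconstrained minimizer, in Kuwaranancharoen and Sundaram \cite[Eq.~(8)]{KS}.
Nguyen et al.\ \cite{Ng} emphasize that it makes strong convexity incompatible
with globally bounded gradients.

\subsection{Contributions}
We observe that the step size conditions of \cite{EE} force
$1/\mu<\sqrt6\,\alpha$, where $\mu$ is the strong convexity parameter and
$\alpha$ is the step size. Together with the fact just recalled, this places
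every feasible point inside the neighborhood of \cite[Theorem~1]{EE}. The
theorem follows in a stronger form, and no lemma of \cite{EE} or \cite{DMR} is
used.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:analysis} recalls the
statement to be proved and gives our only lemma, and Section~\ref{sec:main}
proves the theorem. Section~\ref{sec:example} works through an example, and
Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
The Euclidean norm on $\R^p$ is $\|\cdot\|$, and $[h]_\X$ is the Euclidean
projection of $h$ onto $\X$. Given vectors $v_1,\dots,v_n$, we write
$\bar v=\frac1n\sum_i v_i$. Numbered items in cited papers refer to their arXiv
versions.

\section{Problem Formulation}\label{sec:model}
The costs $f_i:\R^p\to\R$ are convex, and $g_i(x)$ denotes a subgradient of
$f_i$ at $x$. As usual for projected methods, $\X$ is nonempty, closed and
convex. Agent $i$ holds an estimate $x_i(k)$ with quantized value $q_i(k)$.
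Using doubly stochastic weights $w_{ij}$ adapted to the communication graph and
a step size $\alpha>0$, it forms
\[
h_i(k)=x_i(k)-q_i(k)+\sum_{j=1}^n w_{ij}q_j(k)-\alpha g_i(x_i(k)).
\]
A non-adversarial agent then applies the update \cite[Eq.~(6)]{EE},
\begin{equation}\label{eq:honest}
x_i(k+1)=[h_i(k)]_\X .
\end{equation}
The update is first displayed in \cite[Section~II]{EE} without the projection,
but the analysis there concerns the projected iteration.
Section~\ref{sec:example} shows that the theorem is false without it.

\subsection{The Uniform Quantizer}
The quantizer of \cite{EE} uses $b$ bits on an interval of length $\ell$, so
its resolution is $\ell/2^b$. Our proof allows the values $q_i(k)$ to be
arbitrary.

\subsection{Attack Model}
A malicious agent adds an attack vector $e_i(k)\in\R^p$ to its update. The
order of the attack and the projection is not specified in \cite{EE}, so we
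allow both orders:
\begin{align}
x_i(k+1)&=[h_i(k)+e_i(k)]_\X ,\label{eq:before}\\
x_i(k+1)&=[h_i(k)]_\X+e_i(k).\label{eq:after}
\end{align}
The malicious agents all follow \eqref{eq:before} or all follow
\eqref{eq:after}, and we set $e_i(k)=0$ for the other agents. The theorem of
\cite{EE} measures the attack by a single vector $e(k)$. We require only that
$\|\bar e(k)\|\le\|e(k)\|$. This holds whether $e(k)$ is an attack vector
common to the malicious agents, or the average, the longest or the
concatenation of their attack vectors.

We use the two assumptions of \cite{EE}.

\begin{assumption}\label{as:convex}
There are constants $0<\mu\le L$ such that, for all $x,y\in\R^p$,
\[
f(x)\ge f(y)+\nabla f(y)^T(x-y)+\frac\mu2\|x-y\|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:bounded}
There are constants $\bar L_i>0$ such that $\|g_i(x)\|\le\bar L_i$ for every
agent $i$ and every $x\in\X$.
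\end{assumption}

The Lipschitz constant $L$ enters our proof only through the step size
conditions. By Assumption~\ref{as:convex}, Problem~\eqref{eq:problem} has a
unique solution $x^*$. The overall subgradient bound is
\[
\bar L=\sum_{i=1}^n\bar L_i .
\]
This constant enters \cite{EE} through its Eq.~(15), which is quoted from
\cite[Lemma~3.1]{DMR}, where it is defined as this sum.

\section{Convergence Analysis through the Feasible Set}\label{sec:analysis}
We first recall \cite[Theorem~1]{EE}. Its hypotheses are
Assumptions~\ref{as:convex} and~\ref{as:bounded}, the step size conditions
\begin{equation}\label{eq:step}
\frac{\mu+L}{3\mu L}\le\alpha\le\frac{2}{\mu+L},
\end{equation}
and the three further conditions
\begin{equation}\label{eq:extra}
\alpha\le\frac{\mu+L}{2\mu L},\qquad
\ell\le\frac{2^b}{\sqrt6},\qquad
\bar L\le\frac{1}{\sqrt6\,\alpha}.
\end{equation}
Its conclusion is that the iterates converge to the neighborhood of $x^*$ of
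radius
\begin{equation}\label{eq:radius}
R(k)=\frac{\sqrt6\,\ell}{2^b}+\sqrt6\,\bar L\alpha+\sqrt3\,\|e(k)\| ,
\end{equation}
the distance being measured in \cite{EE} at the average $\bar x(k)$. We will
compare $R(k)$ with the following standard bound on the size of $\X$
(cf.\ \cite{RSS,KS}).

\begin{lemma}\label{lem:radius}
Under Assumptions~\ref{as:convex} and~\ref{as:bounded}, every $x\in\X$
satisfies $\|x-x^*\|\le\bar L/\mu$.
\end{lemma}
\begin{proof}
The short argument is given in the Appendix.
\end{proof}

\section{Main Result}\label{sec:main}
The following theorem contains \cite[Theorem~1]{EE} and does not require
\eqref{eq:extra}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:convex} and~\ref{as:bounded} hold and that
$\alpha$ satisfies \eqref{eq:step}. Then, for all initial estimates, quantizers
and attacks, every $k\ge0$, and every non-adversarial agent $i$,
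\begin{align}
\|x_i(k+1)-x^*\|&\le\tfrac{12}{5}\bar L\alpha,\label{eq:each}\\
\|\bar x(k+1)-x^*\|&\le\tfrac{12}{5}\bar L\alpha+\|e(k)\|.\label{eq:mean}
\end{align}
Under \eqref{eq:before}, the term $\|e(k)\|$ can be omitted. In all cases, both
distances are at most $R(k)$.
\end{theorem}

\begin{proof}
Put $s=\alpha\mu$ and $t=\alpha L$. The conditions \eqref{eq:step} read
\[
\frac1s+\frac1t\le3,\qquad s+t\le2 .
\]
The first gives $s>1/3$, so the second gives $t<5/3$. Returning to the first,
we get $1/s<3-3/5=12/5$. Hence Lemma~\ref{lem:radius} yields
\begin{equation}\label{eq:all}
\|x-x^*\|\le\frac{\bar L\alpha}{s}\le\frac{12}{5}\bar L\alpha
\qquad\text{for all }x\in\X .
\end{equation}
A non-adversarial iterate lies in $\X$ by \eqref{eq:honest}, which proves
\eqref{eq:each}. Since $\X$ is convex, it contains $\bar x(k+1)$ under
\eqref{eq:before} and $\bar x(k+1)-\bar e(k)$ under \eqref{eq:after}. This
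proves \eqref{eq:mean}, with no attack term in the first case. Finally,
$(12/5)^2<6$, so both bounds are at most $R(k)$.
\end{proof}

The argument in \cite{EE} also states a rate for the average of the projected
iterates \cite[Eq.~(12)]{EE}, namely
\[
\|\bar x(k)-x^*\|\le\rho^{k/2}\|\bar x(0)-x^*\|+R(k),
\]
where $\rho=3-6\alpha\mu L/(\mu+L)$ is nonnegative under \eqref{eq:extra}. This
is immediate for $k=0$. For $k\ge1$, \eqref{eq:all} gives it even without the
transient term.

The new proof avoids two steps of \cite{EE} that are not justified there. One
is the removal of $e(k)$ from $\|\bar x(k+1)-x^*-e(k)\|$, which needs conditions
on the iterates that are not among the hypotheses. The other is the unrolling
of the recursion, in which the errors added at earlier iterations are dropped.

Two variants require no extra work. First, \eqref{eq:each} uses nothing about
the malicious agents, so it still holds if they skip the projection or send
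arbitrary messages. Second, if $\mu$ is taken to be the strong convexity
parameter of each $f_i$, or of $f/n$, then Lemma~\ref{lem:radius} applies to
the costs $f_i/n$. In that case the theorem holds even with $\max_i\bar L_i$ in
place of $\bar L$.

\section{Numerical Example}\label{sec:example}
The following example is not needed for the proof. It shows that two
conventions of Section~\ref{sec:model} matter for the truth of the original
statement.

Take $p=1$, $n=10$, $w_{ij}=1/10$, $f_i(x)=x^2/20$ and $\X=[-r,r]$. Then
$f(x)=x^2/2$, $x^*=0$, $\mu=L=1$ and $\bar L_i=r/10$. Let $\alpha=1$, $\ell=1$
and $b=8$. Three non-adversarial agents start at $0.7$, and seven malicious
agents start at $0.8$ and use the common attack $e(k)=0.11$. Each quantizer is
centered at its agent's starting value, which it therefore represents exactly.
The average is $0.77$, and
\[
0.77-0.07=0.7,\qquad 0.77-0.08+0.11=0.8 .
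\]
Thus the starting state is a fixed point of the unprojected iteration.

\emph{The projection is needed.} For $r=0.01$ we have $\bar L=0.01$, conditions
\eqref{eq:step} and \eqref{eq:extra} hold, and $R(k)<0.23$. Without the
projection, every agent stays at distance at least $0.7$ from $x^*$.

\emph{The sum defining $\bar L$ cannot be replaced by a maximum when $\mu$
refers to $f$.} For $r=0.8$, the same state is a fixed point of the projected
iteration \eqref{eq:honest}, \eqref{eq:before}. With $\max_i\bar L_i=0.08$ in
place of $\bar L$, conditions \eqref{eq:step} and \eqref{eq:extra} would hold
and \eqref{eq:radius} would give $R(k)<0.4$. Again every agent stays outside
that neighborhood.

\section{Conclusion}\label{sec:conclusion}
The convergence theorem of \cite{EE} follows from a standard bound on the
feasible set and an elementary consequence of the step size conditions. The
proof gives a smaller radius, with no quantization term, under fewer
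hypotheses. It also shows a limit of the theorem: every method with feasible
iterates meets the same guarantee. A bound that measures the resilience of this
particular algorithm would need a radius smaller than $\bar L/\mu$.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:radius}}
\begin{proof}
Let $x\in\X$. The vector $\sum_i g_i(x)$ is a subgradient of $f$ at $x$, so it
equals $\nabla f(x)$, and $\|\nabla f(x)\|\le\bar L$. Since $x^*$ minimizes $f$
on the segment from $x^*$ to $x$, we have $\nabla f(x^*)^T(x-x^*)\ge0$. Adding
the inequalities of Assumption~\ref{as:convex} for the pairs $(x,x^*)$ and
$(x^*,x)$ gives
\begin{align*}
\mu\|x-x^*\|^2&\le(\nabla f(x)-\nabla f(x^*))^T(x-x^*)\\
&\le\nabla f(x)^T(x-x^*)\le\bar L\,\|x-x^*\| ,
\end{align*}
and the claim follows.
\end{proof}

\end{document}
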